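# A single sample of the Hopfield model near the spin-glass transition: free energy and range of validity of the TAP susceptibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the zero-field Hopfield model with $N$ neurons and $p=\alpha N$ random binary patterns, at bounded temperatures $T\ge T_{\rm SG}-O(N^{-1/4})$, where $T_{\rm SG}=1+\sqrt\alpha$. For $T\ge T_{\rm SG}-o(N^{-1/4})$ we express the total free energy of a sample through the eigenvalues of its interaction matrix, with an error that tends to zero in probability. This range is sharp: at distance $N^{-1/4}$ below $T_{\rm SG}$ the error has an explicit Gaussian limit. Within the range studied, the inverse TAP Hessian of Nakanishi and Takayama approximates the susceptibility matrix in relative Hilbert–Schmidt norm if and only if $N^{1/3}(T-T_{\rm SG})\to+\infty$. In the critical window the spin-glass susceptibility has order $N^{1/3}$. Below it the correlations condense on the top eigenvector.

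## 1. Introduction

A Hopfield network [1] stores binary patterns in the couplings between two-state neurons. When the number $p$ of patterns is proportional to the number $N$ of neurons, the couplings are frustrated and the network behaves as a spin glass. Using replicas, Amit, Gutfreund and Sompolinsky [2] located the transition from the paramagnetic (PM) to the spin-glass (SG) phase at $T_{\rm SG}=1+\sqrt\alpha$, where $\alpha=p/N$.

Nakanishi and Takayama (NT) [3] treated one sample at a time, following Thouless, Anderson and Palmer (TAP) [4]; see also [5]. By a formal summation of cluster terms they obtained a free energy to order $N$, whose Hessian at zero magnetization is, in units of $T$,
$$A=\beta\Big(T+\frac{\alpha}{T-1}-J\Big).\tag{1}$$
Here $J$ is the interaction matrix and $\beta=1/T$. They identified $T_{\rm SG}$ with the appearance of a zero mode of $A$, and predicted that the spin-glass susceptibility diverges as $(T-T_{\rm SG})^{-1}$.

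The free energy is now known rigorously to order $N$. Talagrand [6] treated the PM phase. The limit at every temperature was found in [7] for binary patterns and in [8] for Gaussian ones. Choo and Lee [9] obtained Gaussian fluctuations at fixed high temperature. Du, Gong, Huang and Li [10] reached the critical point for symmetric perceptrons, and their work includes a central limit theorem for the spherical Hopfield model with Gaussian patterns.

More is known for the Sherrington–Kirkpatrick (SK) model. The TAP susceptibility is justified at fixed high temperature in [11,12]. Du and Huang [13,14] showed that the Ising and spherical models with Gaussian couplings agree at the critical point. Cheng, Liu, Shao and Xu [15] extended the comparison of partition functions to distance $o(N^{-1/4})$ below that point, and transferred the fluctuation laws to other couplings. Pei [16] transferred the critical overlap law.

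Our purpose is to carry the single-sample theory of NT through the transition, for binary patterns in zero field, and to raise its precision from $o(N)$ to $o(1)$. For bounded $T\ge T_{\rm SG}-o(N^{-1/4})$, the partition function is asymptotically $\exp[\alpha/(2(T-1)^2)]$ times the spherical one of the *same binary sample*. We also find the limit law of this ratio at the scale $N^{-1/4}$, where it ceases to be deterministic. Down to that scale we determine the susceptibility matrix, and with it the exact range in which (1) is valid.

The comparison of cube and sphere is the method of [13–15]. The main new difficulty is that binary patterns have no rotational symmetry. We therefore interpolate the Ising and spherical systems together and compute the difference in their responses to the fourth cumulant of the patterns.

Section 2 derives the free energy (Theorem 1). Section 3 treats the transition (Theorem 2), and section 4 compares the results with earlier work. Two lemmas are proved in the appendices.

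## 2. Derivation of the Free Energy

The Hamiltonian and the free energy are
$$H=-\sum_{i<j}J_{ij}S_iS_j,\qquad F=-T\ln\sum_{S\in\{\pm1\}^N}e^{-\beta H}.$$
Here $J_{ij}=N^{-1}\sum_{\mu\le p}\xi_i^\mu\xi_j^\mu$ for $i\ne j$, $J_{ii}=0$, and the $\xi_i^\mu$ are independent uniform signs. Put
$$\alpha=\frac pN,\qquad T_{\rm SG}=\frac1{\beta_c}=1+\sqrt\alpha,\qquad \tau=1-\frac T{T_{\rm SG}},\qquad \gamma=\frac{\alpha}{(T-1)^2}.$$
We assume throughout that, as $N\to\infty$,
$$\alpha\to\alpha_\infty\in(0,\infty),\qquad T=T_N\text{ is bounded},\qquad N^{1/4}\tau_+\to b\in[0,\infty),\tag{2}$$
where $\tau_+=\max(\tau,0)$. Thus $\beta$ eventually stays in a compact subset of $(0,1)$. By passing to subsequences, we may assume in the proofs that $\beta$ converges and that one of the following regimes holds.

| Regime | Behaviour of $N^{1/3}\tau$ | Overlap scale $r$ |
|---|---|---|
| PM | $\to-\infty$ | $(-N\tau)^{-1/2}$ |
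| critical | bounded | $N^{-1/3}$ |
| SG | $\to+\infty$ | $\tau$ |

The symbols $o_P$ and $O_P$ refer to convergence in probability and tightness, and $Y\asymp_PY'$ means that both ratios are tight. "Typically" means with probability tending to one. We write $Y\prec Y'$ if $\mathbb P(|Y|>N^\varepsilon Y')\le N^{-D}$ for all fixed $\varepsilon,D>0$ and large $N$. Matrix norms and matrix errors are Hilbert–Schmidt.

### 2.1 The spherical system

We also use standard Gaussian patterns. In either case let $W=\xi^{\sf T}\xi/N$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$ and a top unit eigenvector $v$. Put
$$\lambda_+=T_{\rm SG}^2,\qquad z_0=\frac1\beta+\frac\alpha{1-\beta}=\lambda_++\frac{(T-T_{\rm SG})^2}{T-1},\qquad A=\beta(z_0-W).$$
For binary patterns $W=J+\alpha$, so this agrees with (1).

Let $Z_I$ and $Z_S$ be the uniform averages of $e^{\beta x\cdot Wx/2}$ over the cube $\{\pm1\}^N$ and the sphere $|x|^2=N$. For binary patterns,
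$$-\beta F=N\ln2-\beta p/2+\ln Z_I.\tag{3}$$
Write $X=Z_I/Z_S$, and let $M_I,M_S$ be the matrices $\langle xx^{\sf T}\rangle$ in the two Gibbs measures. The overlap of two replicas is $R=x\cdot x'/N$, and subscripts $II,IS,SS$ specify their types. For example, $\langle R^2\rangle_{IS}=N^{-2}\operatorname{Tr}M_IM_S$.

Finally, let $\varphi(s)$ be $\ln Z_S$ at inverse temperature $s$, and set
$$\psi(s)=\begin{cases}-\frac\alpha2\ln(1-s),&s\le\beta_c,\\ \psi(\beta_c)+\frac12[\lambda_+(s-\beta_c)-\ln(s/\beta_c)],&s\ge\beta_c.\end{cases}$$
Appendix B proves the following lemma. See [10,14,17] for related analyses of spherical models.

**Lemma 1.** *Assume (2), with binary or Gaussian patterns.*

*(a) For fixed $\delta>0$, we have $\varphi(s)-N\psi(s)\prec1+N^{1/3}(s-\beta_c)_+$ simultaneously for $s\in[\delta,2]$. Also $\sup_{[0,2]}|\varphi-N\psi|=o_P(N)$.*

*(b) $\|M_S\|\asymp_PNr$ and $\langle R^4\rangle_{SS}=O_P(r^4)$.*

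*(c) In the PM regime $A$ is typically positive definite, $M_S=A^{-1}+o_P(Nr)$, $\|A^{-1}\|^2=(1+o_P(1))N/(1-\gamma)$, and*
$$\ln Z_S=\frac{N\alpha\beta}{2(1-\beta)}-\frac12\ln\det A+\frac12\ln(1-\gamma)+o_P(1).$$

*(d) In the SG regime $M_S=N\tau vv^{\sf T}+o_P(N\tau)$. Both $\langle|(v\cdot x)^2/(N\tau)-1|\rangle_S$ and $\langle|R^2/\tau^2-1|\rangle_{SS}$ are $o_P(1)$.*

*(e) In the critical and SG regimes $\ln Z_S=L_N+O_P(1)$, where*
$$\begin{aligned}L_N={}&\frac N2(\beta\lambda_+-1-\ln\beta)-\frac12\ln|\det(\lambda_+-W)|\\&+\frac{N\beta\tau}2(\lambda_1-\lambda_+)-\frac16\ln N-\frac12\ln(1+N^{1/3}\tau_+).\end{aligned}\tag{4}$$

*(f) Typically, the spherical Gibbs measure gives mass at least $1-N^{-10}$ to*
$$\mathcal G=\Big\{x:\ |x|^2=N,\ \max_i|x_i|\le\ln N,\ \sum_ix_i^4\le16N\Big\}.$$

### 2.2 Gaussian patterns

Put $\nu=b^2/\sqrt6$ and $\Gamma=(24N)^{-1/2}\sum_i(N^2v_i^4-3)$.

**Proposition 2.** *Assume (2), with Gaussian patterns. Then $\Gamma$ converges in law to a standard normal variable, and*
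$$\ln X=-\nu\Gamma-\nu^2/2+o_P(1),\qquad M_I-M_S=o_P(Nr).$$
*Moreover $\langle R^4\rangle=O_P(r^4)$ for all three pairs of types. In the SG regime, $R^2/\tau^2\to1$ in probability under $\mathbb E\langle\cdot\rangle_{II}$.*

*Proof.* Write $W=O\Lambda O^{\sf T}$ with $O$ Haar distributed, and let $\mathbb E_O$ average at fixed $\Lambda$. Put $\widetilde M=XO^{\sf T}M_IO$ and $D=O^{\sf T}M_SO$. The matrix $D$ depends only on $\Lambda$. Since $O^{\sf T}S$ is uniform on the sphere,
$$\mathbb E_OX=1,\qquad \mathbb E_O\widetilde M=D.\tag{5}$$
For $x,x'$ on the sphere with overlap $q$, define
$$K(q)=Z_S^{-2}\,\mathbb E_O\,e^{\beta(x\cdot Wx+x'\cdot Wx')/2}.$$
Let $\pi(q)$ be the overlap law of two uniform points of the cube, and $\rho(q)$ the corresponding density for the sphere. For any function $u$,
$$\mathbb E_O[X^2\langle u(R)\rangle_{II}]=\sum_q\pi(q)K(q)u(q),\qquad \langle u(R)\rangle_{SS}=\int\rho Ku\,dq.$$

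*Two properties of $K$.* The function $I(B)=\mathbb E_O\exp(\frac N2\operatorname{Tr}BW)$ of a symmetric matrix $B$ is convex and invariant under orthogonal conjugation. Write $I(s,s')$ for its value at $\operatorname{diag}(s,s',0,\dots,0)$. At fixed $s+s'$, this is nondecreasing in $|s-s'|$. Since $Z_S^2K(q)=I(\beta+\beta q,\beta-\beta q)$, the function $K$ is even and nondecreasing in $|q|$. In particular $K(0)\le1$.

Let $s,s'\ge0$, and let $e,e'$ be independent uniform unit vectors. The matrix $see^{\sf T}+s'e'e'^{\sf T}$ has rank at most two, trace $s+s'$, and top eigenvalue at least $\max(s,s')$. Its $I$-value is therefore at least $I(s,s')$. Averaging over $e,e'$ gives $I(s,s')\le e^{\varphi(s)+\varphi(s')}$, so
$$\ln K(q)\le\varphi(\beta+\beta q)+\varphi(\beta-\beta q)-2\varphi(\beta).\tag{6}$$
For the SK model, a bound of this form with a polynomial loss is used in [15].

*Large overlaps.* The function $\psi$ is $C^1$. The quantity $2\beta_c^2\psi''(s)$ equals $(1-\beta_c)^2/(1-s)^2$ below $\beta_c$ and $\beta_c^2/s^2$ above it, so it is at most $1-c|s-\beta_c|$ on $[0,2]$. Integrating twice,
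$$\psi(\beta+\beta q)+\psi(\beta-\beta q)-2\psi(\beta)\le\tfrac12q^2(1+C\tau_+-c|q|).$$
Combine this with (6), Lemma 1(a) and $\pi(q)\le e^{-Nq^2/2}$. Typically, for all $|q|\le1/2$,
$$\ln[\pi(q)K(q)]\le-Nq^2(c|q|-C\tau_+)+N^{1/100}\big(1+N^{1/3}(|q|+\tau_+)\big).$$
For $|q|>1/2$ the second part of Lemma 1(a) gives the bound $-cN$. Set $q_0=C_0\tau_++N^{-3/10}$ with $C_0$ large. Then typically $\sum_{|q|>q_0}\pi(q)K(q)\le N^{-10}$.

*Small overlaps.* For $|q|\le2q_0=O(N^{-1/4})$, Stirling's formula gives
$$\pi(q)=\frac2N\sqrt{\frac N{2\pi}}\,e^{-Nq^2/2-Nq^4/12+o(1)},\qquad \rho(q)=\sqrt{\frac N{2\pi}}\,e^{-Nq^2/2-Nq^4/4+o(1)}.$$
Compare each lattice point $q>0$ with the interval $[q,q+2/N]$, using the monotonicity of $K$, and reflect for $q<0$. For even $u\ge0$ we typically obtain
$$\begin{aligned}\mathbb E_O[X^2\langle u(R)\rangle_{II}]\le{}&(1+o(1))\big\langle u^*(R)e^{NR^4/6}1_{|R|\le2q_0}\big\rangle_{SS}\\&+CN^{-1/2}u(0)+N^{-10}\sup_{[-1,1]}u,\end{aligned}\tag{7}$$
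where $u^*(x)=\sup\{u(q):q\ge0,\ 0\le|x|-q\le2/N\}$.

The quantity $Nq_0^4$ is bounded, and tends to zero if $b=0$. Take $u=1$ and $u=q^2$, and use Lemma 1(d) if $b>0$. This gives
$$\mathbb E_OX^2\le e^{\nu^2}+o_P(1),\qquad \mathbb E_O\|\widetilde M\|^2\le(e^{\nu^2}+o_P(1))\|D\|^2.\tag{8}$$
If $b=0$, then (5) and (8) give $X\to1$ in probability and $\widetilde M-D=o_P(Nr)$, as required.

*The statistic $\Gamma$.* Let $\mathbf 1=(1,\dots,1)$ and write $\sqrt Nv=a\mathbf 1+\sqrt{1-a^2}\,w$. Given $O^{\sf T}\mathbf 1$, the vector $w$ is uniform on the sphere of radius $\sqrt N$ in $\mathbf 1^\perp$. Expansion gives
$$\sqrt{24N}\,\Gamma=-2Na^4+4a(1-a^2)^{3/2}\sum_iw_i^3+(1-a^2)^2\sum_i(w_i^4-3).\tag{9}$$
Represent $w$ as a centred and normalized Gaussian vector. The central limit theorem and the delta method give $\sum w_i^3=O_P(\sqrt N)$ and $\sum(w_i^4-3)/\sqrt{24N}\Rightarrow\mathcal N$, a standard normal variable. Under $\mathbb E_O$ we have $a=O_P(N^{-1/2})$, so $\Gamma\Rightarrow\mathcal N$.

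Suppose now that $b>0$. As in small subgraph conditioning [18], we show that $\Gamma$ accounts for the whole second moment. Since $\Gamma$ is invariant under coordinate sign changes, every configuration $S$ contributes equally to $\mathbb E_O[Xh(\Gamma)]$, and we may take $S=\mathbf 1$. Under the resulting tilt, $O^{\sf T}\mathbf 1$ has the spherical Gibbs law in the eigenbasis, and the conditional law of $w$ is unchanged. Lemma 1(d) gives $a^2/\tau\to1$ in $L^1$, in probability over $\Lambda$. By (9), for bounded continuous $h$,
$$\mathbb E_O[Xh(\Gamma)]\quad\text{and}\quad\frac{\mathbb E_O[\widetilde M_{11}h(\Gamma)]}{N\tau}$$
both converge in probability to $\mathbb Eh(\mathcal N-\nu)=\mathbb E[h(\mathcal N)\ell(\mathcal N)]$, where $\ell(x)=e^{-\nu x-\nu^2/2}$.

Take $h=\min(\ell,L)$. Since $\mathbb E\ell(\mathcal N)^2=e^{\nu^2}$, inequality (8) bounds both
$$\mathbb E_O(X-h(\Gamma))^2\quad\text{and}\quad\mathbb E_O\|\widetilde M/(N\tau)-h(\Gamma)e_1e_1^{\sf T}\|^2$$
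by $\mathbb E(\ell-h)^2(\mathcal N)+o_P(1)$. Letting $L\to\infty$ gives $X=\ell(\Gamma)+o_P(1)$ and $M_I=N\tau vv^{\sf T}+o_P(N\tau)$.

*Overlap bounds.* In all cases $X\asymp_P1$. Apply (7) with $u=q^4$ and, in the SG regime, with $u=1\{|q^2/\tau^2-1|>\varepsilon\}$. This proves the assertions about two Ising replicas. Finally, Cauchy–Schwarz for the tensors $\langle x^{\otimes4}\rangle$ gives $\langle R^4\rangle_{IS}^2\le\langle R^4\rangle_{II}\langle R^4\rangle_{SS}$. ∎

### 2.3 Binary patterns

Let $\mathbb E_G$ and $\mathbb E_B$ refer to Gaussian and binary patterns. Appendix A proves the following comparison.

**Lemma 3.** *Assume (2). Let $u=u_N$ be a deterministic function of at most four replicas of specified types. Let $\Psi$ be a fixed bounded function with five bounded derivatives.*

*(i) Suppose $0\le u\le N^3$. If $\langle u\rangle$ is $o_P(1)$, or $O_P(1)$, for Gaussian patterns, the same holds for binary patterns.*

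*(ii) If $|u|\le C$, then $(\mathbb E_B-\mathbb E_G)\Psi(\langle u\rangle)\to0$.*

*(iii) $\mathbb E_B\Psi(\ln X-\gamma/2)-\mathbb E_G\Psi(\ln X)\to0$.*

*(iv) For deterministic $c_N$ and $s_N\to\infty$, we have $(\mathbb E_B-\mathbb E_G)\Psi((\ln Z_I-c_N)/s_N)\to0$.*

Define the spherical free energy of the binary sample by
$$-\beta F_{\rm sph}=N\ln2+\ln\int_{|x|^2=N}e^{\beta x\cdot Jx/2}\,dx,$$
with $dx$ normalized to mass one. It depends only on the eigenvalues of $J$, and $\beta(F_{\rm sph}-F)=\ln X$. Proposition 2 and Lemma 3(iii) give the limit law of $\ln X-\gamma/2$. Inserting Lemma 1(c,e) into (3), we arrive at our first result.

**Theorem 1.** *For binary patterns, under (2),*
$$\beta(F_{\rm sph}-F)-\frac\gamma2\ \Rightarrow\ \mathcal N\Big(-\frac{b^4}{12},\frac{b^4}6\Big),\tag{10}$$
*where the second parameter is the variance. In particular, $F=F_{\rm sph}-T\gamma/2+o_P(1)$ if and only if $b=0$.*

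*If $N^{1/3}\tau\to-\infty$, then*
$$-\beta F=N\ln2+\frac{N\alpha\beta^2}{2(1-\beta)}-\frac12\ln\det A+\frac{\gamma+\ln(1-\gamma)}2+o_P(1).\tag{11}$$
*If $N^{1/3}\tau$ is bounded below, then $-\beta F=N\ln2-\beta p/2+L_N+O_P(1)$, with $L_N$ given by (4).*

The fluctuations between samples follow from known laws for the spectrum.

**Corollary.** *For binary patterns, assume (2) and $p=\alpha_\infty N+O(1)$. Put*
$$Y_N=-\beta F-N\ln2+\beta p/2-N\psi(\beta)+\tfrac1{12}\ln N.$$
*If $N^{1/3}\tau$ is bounded below and is $o(\sqrt{\ln N})$, then $Y_N/\sqrt{(\ln N)/6}\Rightarrow\mathcal N(0,1)$. If $N^{1/3}\tau/\sqrt{\ln N}\to\infty$, then $2\alpha^{1/6}Y_N/(T_{\rm SG}^{1/3}N^{1/3}\tau)$ converges to the real Tracy–Widom law.*

*Proof.* By (3) and Lemma 3(iv), it suffices to treat $\ln Z_I$ with Gaussian patterns. Then $\ln Z_I=L_N+O_P(1)$. Let $V$ be the logarithmic potential of the Marchenko–Pastur law (Appendix B). Collins-Woodfin and Le [19, Theorem 1.2] prove that
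$$\frac{\ln|\det(\lambda_+-W)|-NV(\lambda_+)+\frac16\ln N}{\sqrt{\frac23\ln N}}\Rightarrow\mathcal N(0,1).$$
In the present range, $\frac N2(\beta\lambda_+-1-\ln\beta-V(\lambda_+))=N\psi(\beta)+O(1)$. By (B3), the term in (4) containing $\lambda_1-\lambda_+$ is $O_P(N^{1/3}|\tau|)$. It is negligible in the first case. In the second it dominates, and (B3) gives its law. ∎

## 3. Spin-Glass Transition

By spin-flip symmetry, the zero-field susceptibility matrix is $\chi=\beta M_I$. As in [3], put $\chi_{\rm SG}=N^{-1}\operatorname{Tr}\chi^2$. The TAP prediction is $\chi\simeq\beta A^{-1}$.

We first show that $M_I-M_S=o_P(Nr)$ for binary patterns. We have
$$\frac{\|M_I-M_S\|^2}{N^2r^2}=\frac{\langle R^2\rangle_{II}-2\langle R^2\rangle_{IS}+\langle R^2\rangle_{SS}}{r^2}.\tag{12}$$
Replace each $R^2/r^2$ by $\min(R^2/r^2,L)$. The result is $\langle u_L\rangle$ for a bounded function $u_L$ of four replicas, and the error is at most
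$$L^{-1}r^{-4}\big(\langle R^4\rangle_{II}+2\langle R^4\rangle_{IS}+\langle R^4\rangle_{SS}\big).$$
The coefficient of $L^{-1}$ is tight for Gaussian patterns by Proposition 2, hence for binary patterns by Lemma 3(i). By Lemma 3(ii), the laws of $\langle u_L\rangle$ in the two ensembles agree asymptotically. For Gaussian patterns (12) is $o_P(1)$. Letting $L\to\infty$ gives the same for binary patterns. Thus Lemma 1(b,c,d) also describes $M_I$. In the SG regime, Lemma 3(i) transfers $R^2/\tau^2\to1$ as well.

Next we show that the TAP prediction fails outside the PM regime. In the critical regime $z_0-\lambda_+=O(N^{-2/3})$. By (B3), the event
$$N^{-2/3}\le\lambda_1-z_0\le2N^{-2/3}$$
has probability bounded below. On it, $A$ is singular or $A^{-1}$ has an eigenvalue at most $-cN^{2/3}$. But $M_I$ is positive semidefinite and has norm $O_P(N^{2/3})$.

In the SG regime $z_0-\lambda_+\asymp\tau^2\gg N^{-2/3}$. Hence $v\cdot A^{-1}v=O_P(\tau^{-2})=o_P(N\tau)$, whereas $v\cdot M_Iv$ and $\|M_I\|$ are both asymptotic to $N\tau$.

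A sequence that is not in the PM regime has a subsequence in one of these two regimes. We have therefore proved the following.

**Theorem 2.** *For binary patterns, under (2), $\|\chi-\beta M_S\|=o_P(\|\chi\|)$. Furthermore:*

*(a) The matrix $A$ is typically invertible with $\|\chi-\beta A^{-1}\|=o_P(\|\chi\|)$ if and only if $N^{1/3}(T-T_{\rm SG})\to+\infty$. In that case*
$$\chi_{\rm SG}=(1+o_P(1))\frac{(T-1)^2}{T^2[(T-1)^2-\alpha]}.$$

*(b) If $T-T_{\rm SG}=O(N^{-1/3})$, then $\chi_{\rm SG}\asymp_PN^{1/3}$.*

*(c) If $N^{1/3}\tau\to+\infty$, then*
$$\chi=\beta N\tau\,vv^{\sf T}+o_P(N\tau),\qquad\chi_{\rm SG}=(1+o_P(1))\beta^2N\tau^2,$$
*and the overlap of two Gibbs samples satisfies $|R|/\tau\to1$ in probability.*

## 4. Discussion

To order $N$, formula (11) reduces to $N\ln2-\frac{\alpha N}2[\beta+\ln(1-\beta)]$, the value given by the NT cluster series at zero magnetization. The determinant retains the dependence on the sample. Theorem 2 confirms the divergence of $\chi_{\rm SG}$ predicted by NT and identifies where that law ends. Below the window, their soft mode carries the order parameter $1-T/T_{\rm SG}$.

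The constant $\gamma/2$ in (10) is absent for Gaussian patterns. At $T_{\rm SG}$, the ratio $Z_I/Z_S$ tends to $\sqrt e$ for binary patterns, for every $\alpha_\infty$, and to $1$ for Gaussian patterns. The limit formulas of [7,8] cannot detect this difference, nor can a central limit theorem on the scale $\sqrt{\ln N}$. In view of [10], we claim no novelty for Gaussian patterns at $T\ge T_{\rm SG}$. The Corollary is the Hopfield counterpart of results in [13,15].

The case $b>0$ lies just beyond the range covered for the SK model in [15], and it has a TAP interpretation. With $m=\sqrt{N\tau}\,v$,
$$-\nu\Gamma=-\frac1{12}\sum_i(m_i^4-3\tau^2)+o_P(1)$$
for Gaussian patterns. This is the fluctuating part of the quartic term of the Ising entropy in the TAP free energy. For binary patterns we have proved the limit law of the correction, but not this expression for it in a given sample.

Our results concern the value and the inverse Hessian of the exact Gibbs potential at zero magnetization. They do not cover the nonlinear TAP equations, fixed $T<T_{\rm SG}$, or the retrieval phase.

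## Appendix A. Derivation of Lemma 3

We interpolate by $\xi(t)=\sqrt t\,\xi+\sqrt{1-t}\,\zeta$, where $\xi$ is binary and $\zeta$ is an independent Gaussian matrix. The order of the argument, first a comparison for nonnegative observables and then a signed evaluation of the fourth-order term, also appears in Pei's treatment of the SK model [16].

Restrict the spherical reference measure to $\mathcal G$. By Lemma 1(f), this does not affect the assertions at $t=0,1$. All replicas, of either type, now lie in $\mathcal G$. Put $h_\mu(x)=N^{-1/2}\sum_i\xi_i^\mu(t)x_i$, so that the Gibbs weight is $\exp(\frac\beta2\sum_\mu h_\mu^2)$. All estimates below are uniform in $t$.

**Bounds on the fields.** Let $\langle\cdot\rangle_B$ be the average with a set $B$ of patterns removed. For $U\ge0$,
$$\langle U\rangle\le\Big\langle U\prod_{\mu\in B}e^{\beta h_\mu^2/2}\Big\rangle_B,\tag{A1}$$
because the omitted denominator is at least one. Each entry satisfies $\mathbb Ee^{s\xi_i^\mu(t)}\le e^{s^2/2}$. Hence $\mathbb Ee^{sh_\mu(x)^2/2}\le(1-s)^{-1/2}$ for fixed $x$ and $0\le s<1$. Since $\beta\le1-c$, there is $\delta>0$ such that
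$$\mathbb E\Big\langle\exp\Big(\delta\sum_{\mu\in B}h_\mu^2\Big)\Big\rangle\le C^{|B|}.\tag{A2}$$

Let $Q=N^{-1}\sum_\mu(1+h_\mu^4)$. We have $(1+h^4)^k\le C^k(k!)^2e^{\delta h^2}$. If $n_\mu$ denotes the multiplicity of $\mu$ in $(\mu_1,\dots,\mu_n)$, it follows that
$$\mathbb E\langle Q^n\rangle\le\Big(\frac CN\Big)^n\sum_{\mu_1,\dots,\mu_n}\prod_\mu(n_\mu!)^2\le\Big(\frac{C(p+n^3)}N\Big)^n.$$
The last step sums the indices one at a time. Taking $n=\lfloor N^{1/3}\rfloor$ and a large constant $C_1$ gives
$$\mathbb E\langle Q1_{Q>C_1}\rangle\le Ce^{-N^{1/3}}.\tag{A3}$$

**Differentiation.** Adding $\sqrt Ns$ to the entry $(\mu,i)$ multiplies the Gibbs weight by
$$\exp(\beta sx_ih_\mu+\beta s^2x_i^2/2).\tag{A4}$$
Let $\partial$ be the derivative in this entry. For $Y=\langle u\rangle$, repeated differentiation gives $\partial^kY=N^{-k/2}\langle uP_k\rangle$. Here $P_k$ is a polynomial in the variables $x_i^ah_\mu^a$ and $(x_i^a)^2$ of boundedly many replicas $a$. It has degree exactly $k$ in the $x$ variables, and depends neither on the values of $u$ nor on the reference measures. For $Y=\ln X$ or $\ln Z_I$ the same form holds with $u=1$ and other polynomials.

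For $\Phi=\Psi(Y)$ the chain rule gives
$$\partial^k\Phi=N^{-k/2}\sum_{j=1}^k\Psi^{(j)}(Y)\langle u_1\cdots u_jP_{k,j}\rangle.\tag{A5}$$
The $u_l$ are copies of $u$ on disjoint groups of replicas. The polynomial $P_{k,j}$ is a sum of products $P_{k_1}\cdots P_{k_j}$ on these groups, with $k_l\ge1$ and $\sum k_l=k$.

For part (i) we take $\Psi(y)=y/(1+y)$, which satisfies $|y^j\Psi^{(j)}(y)|\le j!\,\Psi(y)$ for $y\ge0$. Thus $|\Psi^{(j)}(Y)|\langle|u|\rangle^j$ is bounded in all four parts of the lemma.

For a uniform sign $\epsilon$, Taylor's formula gives
$$\mathbb E[\epsilon U(\epsilon)]=\mathbb EU'(\epsilon)-\tfrac13\mathbb EU'''(\epsilon)+O\big(\sup_{[-1,1]}|U^{(4)}|\big).$$
Together with Gaussian integration by parts, this yields
$$\frac d{dt}\mathbb E\Phi=-\frac t6\sum_{\mu,i}\mathbb E\partial^4\Phi+O(N^{-1/2}\ln^{10}N).\tag{A6}$$

To check the remainder, we must bound $\partial^5\Phi$ while one entry moves by at most $2$. Such a move changes $h_\mu$ by at most $2N^{-1/2}\ln N$. By (A1), the bound (A2) for $B=\{\mu\}$ therefore holds with a supremum over the move inside the expectation, after decreasing $\delta$. In (A5), the region where all $|h_\mu^a|\le\ln N$ contributes $O(N^{-5/2}\ln^{10}N)$. Its complement contributes at most $N^Ce^{-c\ln^2N}$ in expectation. Summing over the $pN$ entries proves (A6).

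**Parts (i) and (iv).** The definition of $\mathcal G$ gives
$$N^{-2}\sum_{\mu,i}|P_{4,j}|\le C\sum_aQ(x^a).$$
In part (i), equations (A3), (A5) and (A6) then give $|\frac d{dt}\mathbb E\Phi|\le C\mathbb E\Phi+o(1)$. By Gronwall's inequality, $\langle u\rangle=o_P(1)$ at $t=0$ implies the same uniformly in $t$. Applying this to $\varepsilon_Nu$ for arbitrary $\varepsilon_N\downarrow0$ transfers tightness. In part (iv), the same estimates give $\frac d{dt}\mathbb E\Phi=O(1/s_N)$.

**The fourth-order term.** Introduce a reference model in which all $x^a$ and $h^a$ are independent. Each $h^a$ is centred Gaussian with variance $1/(1-\beta)$. Each $x^a$ is a uniform sign for an Ising replica and a standard Gaussian for a spherical one. A bar denotes expectation in this model. We claim that
$$\mathbb E\Big\langle\Big|N^{-2}\sum_{\mu,i}P_{4,j}-\alpha\overline{P_{4,j}}\Big|\Big\rangle\to0.\tag{A7}$$
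It suffices to prove this along any sequence $t=t_N$.

At $t=0$, the overlaps of distinct replicas tend to zero by Proposition 2. Two spherical replicas have a rotation-invariant joint law under $\mathbb E\langle\cdot\rangle$. The law of large numbers therefore gives
$$N^{-1}\sum_i(x_i^1)^4\to3,\qquad N^{-1}\sum_i(x_i^1)^2(x_i^2)^2\to1\tag{A8}$$
in probability. The corresponding averages involving an Ising replica equal one. The proof of (i), applied to indicators, extends all these limits to $t_N$.

Now remove $B=\{1,2\}$ and put $\omega=e^{\beta(h_1^2+h_2^2)/2}$. We have $\omega\ge1$ and $\mathbb E\langle\omega^{1+\delta}\rangle_B\le C$ for small $\delta$. The cavity average of $R^2$ is at most its full average times two tight factors $\langle\omega\rangle_B$. Thus the cavity overlaps also tend to zero.

The removed patterns are independent of the cavity replicas, whose coordinates are at most $\ln N$ in modulus. By Lindeberg's theorem, the fields $(h_1^a,h_2^a)$ of any fixed number of cavity replicas converge to independent standard Gaussians. Apply this to one and two replicas with $\omega$ truncated, and then remove the truncation by uniform integrability. It gives $\langle\omega\rangle_B=(1-\beta)^{-1}+o_P(1)$.

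Restoring the weights $\omega/\langle\omega\rangle_B$, we find that under $\mathbb E\langle\cdot\rangle$ these fields are asymptotically independent Gaussians of variance $1/(1-\beta)$. Their moments converge by (A2). Exchangeability of the patterns now gives, for every monomial $U$ in the fields,
$$N^{-1}\sum_\mu U(h_\mu)-\alpha\overline U\to0\quad\text{in }L^2.$$

For a monomial of $P_{4,j}$, the double sum in (A7) factors into this average and a coordinate average. The latter is at most $16$ in modulus by Hölder's inequality. If some $h^a$ has an odd power, the limit is zero, as in the reference model. Otherwise every $x^a$ has an even power, and (A8) applies. This proves (A7).

**Parts (ii) and (iii).** The differentiation formulas also hold in the reference model with the tilt (A4). Differentiating the constant average $\langle1\rangle$ there shows that $\overline{P_k}=0$ in part (ii). Hence all $\overline{P_{4,j}}$ vanish, and (A5)–(A7) prove (ii).

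For (iii), put $\theta=\beta/(1-\beta)$, so that $\gamma=\alpha\theta^2$. Averaging (A4) over $h$ gives $e^{\theta s^2x^2/2}$. The reference increment of $\ln X$ is therefore
$$\frac{\theta s^2}2+\frac12\ln(1-\theta s^2)=-\frac{\theta^2s^4}4+O(s^6).$$
Thus $\overline{P_1}=\overline{P_2}=\overline{P_3}=0$ and $\overline{P_4}=-6\theta^2$. By (A5)–(A7),
$$\frac d{dt}\mathbb E\Psi(\ln X)=\gamma t\,\mathbb E\Psi'(\ln X)+o(1),$$
uniformly over translates of $\Psi$. Consequently $\frac d{dt}\mathbb E\Psi(\ln X-\gamma t^2/2)=o(1)$, which proves (iii). ∎

## Appendix B. Eigenvalues of $W$ and Derivation of Lemma 1

The patterns here are binary or Gaussian. Put $\Xi=\xi/\sqrt N$, $G(w)=(w-W)^{-1}$ and $g=N^{-1}\operatorname{Tr}G$. Let $g_0(w)$ and $V(w)$ be the Marchenko–Pastur averages of $(w-\lambda)^{-1}$ and $\ln|w-\lambda|$. Then
$$w=\frac1{g_0}+\frac\alpha{1-g_0},\qquad g_0(w)=\beta_c-c_\alpha\sqrt{w-\lambda_+}+O(|w-\lambda_+|)\tag{B1}$$
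near $\lambda_+$, with $c_\alpha>0$.

We use two known results. The local law and rigidity [20,21] give
$$\lambda_1-\lambda_+\prec N^{-2/3},\qquad g-g_0\prec(N\eta)^{-1},\qquad G_{ii}-g_0\prec(N\eta)^{-1/2}.\tag{B2}$$
For fixed $\delta>0$, these hold simultaneously for $\delta\le|w|\le1/\delta$ and $\eta=\operatorname{Im}w\ge N^{-1+\delta}$. For such $w$ near $\lambda_+$, all entries of $G$, $\Xi G$ and $\Xi G\Xi^{\sf T}$ are $\prec1$.

Edge universality [22,23] gives, for fixed $k$,
$$\big(\alpha^{1/6}T_{\rm SG}^{-4/3}N^{2/3}(\lambda_j-\lambda_+)\big)_{j\le k}\Rightarrow\text{the top }k\text{ Airy}_1\text{ points}.\tag{B3}$$
The Airy points are distinct, have continuous laws and tend to $-\infty$. The first has the real Tracy–Widom law, which has full support.

### B.1 The resolvent near the edge

We need to remove the factor $N^\varepsilon$ from (B2) at the edge. We claim that for $N^{-2/3}\le\eta\le C$, $\operatorname{Re}w\ge\lambda_+$ and $|w-\lambda_+|\le6\eta$,
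$$\mathbb E|g-g_0|^2\le C(N^{2/3}\eta)^{1/4}(N\eta)^{-2}.\tag{B4}$$
For $\eta\ge N^{-1/2}$ this follows from (B2). For smaller $\eta$ we use a loop equation, as in [24].

Let $P(y)=(wy-1)(1-y)-\alpha y$, $\Delta=|g-g_0|$ and $U=\Delta+\sqrt\eta$. One root of $P$ is $g_0$. The other lies within $C\sqrt\eta$ of $g_0$ and has imaginary part at least $c\sqrt\eta$, while $\operatorname{Im}g<0$. Hence $|P(g)|\asymp\Delta U$ and $|P'(g)|+|\operatorname{Im}g|\le CU$.

Multiply $wg-1=N^{-1}\sum_{\mu,i}\Xi_{\mu i}(\Xi G)_{\mu i}$ by $\overline{P(g)}$, where bars now denote complex conjugation. Integration by parts gives
$$\mathbb E|P(g)|^2=\mathbb E\Big[\frac{\operatorname{Tr}WG^2}{N^2}\overline{P(g)}+\frac{2\operatorname{Tr}WG\bar G^2}{N^3}\overline{P'(g)}\Big]+\mathcal R.$$
For Gaussian patterns $\mathcal R=0$. For binary patterns the third cumulant vanishes, so
$$|\mathcal R|\le CN^{-3}\sum_{\mu,i}\mathbb E\sup\big|\partial^3[(\Xi G)_{\mu i}\overline{P(g)}]\big|.$$
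Here $\partial=\partial/\partial\Xi_{\mu i}$, and the supremum is over $|\Xi_{\mu i}|\le N^{-1/2}$.

By the resolvent identity, the entry bounds following (B2) persist over this interval. Cauchy's formula in $w$ bounds the entries of $G^2$, $\Xi G^2$ and $\Xi G^2\Xi^{\sf T}$ by $\prec1/\eta$. Thus $g-g_0$ and its first three entry derivatives are $\prec(N\eta)^{-1}\le\sqrt\eta$. It follows that $P(g)$ and its derivatives are $\prec\sqrt\eta/(N\eta)$, so $|\mathcal R|\le\eta/(N\eta)^2$ for large $N$.

Using $WG=wG-1$ and $\operatorname{Tr}G\bar G=N|\operatorname{Im}g|/\eta$, we obtain
$$\mathbb E|P(g)|^2\le C\,\mathbb E\Big[\frac{|P(g)|U}{N\eta}+\frac{U^2}{(N\eta)^2}\Big].$$
Therefore $\mathbb E\Delta^4+\eta\mathbb E\Delta^2\le C(\mathbb E\Delta^2+\eta)/(N\eta)^2$. Jensen's inequality gives $\mathbb E\Delta^2\le C/(N\eta)^2$, proving (B4).

**Real points outside the edge.** Let $z=\lambda_++\kappa$, with $\kappa$ deterministic and bounded and $n=N^{2/3}\kappa\to\infty$. Then
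$$g(z)-g_0(z)=o_P(N^{-1/2}\kappa^{-1/4}),\qquad g'(z)/g_0'(z)=1+o_P(1).\tag{B5}$$
Indeed, typically $\lambda_1\le\lambda_++\kappa/4$. On the disc $|w-z|\le\kappa/2$ we then have $|g'(w)|\le C|\operatorname{Im}g(z+i\kappa/2)|/\kappa$. By (B4), $N\kappa|g-g_0|=O_P(n^{3/2})$ uniformly on this disc.

On the two thirds of its boundary where $|\operatorname{Im}w|\ge\kappa/4$, the same quantity has $L^2$ norm $O(n^{1/8})$. Subharmonicity of its logarithm bounds its value at the centre by $O_P(n^{1/2+1/12})=o_P(n^{3/4})$. This is the first assertion. For the second, apply the first at $z\pm\delta\kappa$, use the convexity of $g$, and let $\delta\downarrow0$.

**Real points at the edge.** At $w=\lambda_++iN^{-2/3}$, estimate (B4) gives
$$\sum_k(w-\lambda_k)^{-1}=N\beta_c+O_P(N^{2/3}),\qquad\sum_k|w-\lambda_k|^{-2}=O_P(N^{4/3}).$$
Let $z>\lambda_1$ be random with $z-\lambda_+=O_P(N^{-2/3})$. By (B3), the distances $z-\lambda_k$, $|\lambda_+-\lambda_k|$ and $|w-\lambda_k|$ are comparable up to tight factors, uniformly in $k\ge2$. Expansion about $w$ gives
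$$\begin{gathered}\sum_{k\ge2}(z-\lambda_k)^{-1}=N\beta_c+O_P(N^{2/3}),\qquad\sum_{k\ge2}(z-\lambda_k)^{-2}=O_P(N^{4/3}),\\ \sum_{k\ge2}\ln\frac{z-\lambda_k}{|\lambda_+-\lambda_k|}=N\beta_c(z-\lambda_+)+O_P(1).\end{gathered}\tag{B6}$$

### B.2 Gaussian representation

For $z>\lambda_1$, let $y$ be a centred Gaussian vector with covariance $\Sigma=(s(z-W))^{-1}$. Its coordinates $y_k$ in the eigenbasis have variances $a_k=1/(s(z-\lambda_k))$. Let $f$ be the density of $|y|^2$, and $\sigma^2=2\sum a_k^2$ its variance. Conditioned on $|y|^2=N$, the vector $y$ has the spherical Gibbs law at inverse temperature $s$. Polar coordinates and Stirling's formula give
$$\varphi(s)=\frac N2(sz-1)-\frac12\ln\det(s(z-W))+\ln\big(\sqrt{4\pi N}f(N)\big)+o(1).\tag{B7}$$

Let $z_*>\lambda_1$ solve $g(z_*)=s$, that is, $\sum a_k=N$. It lies in $[\lambda_1+1/(Ns),\lambda_1+1/s]$ and minimizes the sum of the first two terms of (B7). At $z=z_*$,
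$$c/N\le c'/\sigma\le f(N)\le(a_1a_2)^{-1/2}.\tag{B8}$$
The upper bound holds already for the density of $y_1^2+y_2^2$. For the lower bound, $|y|^2-N$ has mean zero and fourth moment at most $15\sigma^4$. Each of $[N-C\sigma,N]$ and $[N,N+C\sigma]$ therefore has probability at least $c$, and so contains a point where $f\ge c'/\sigma$. Sums of independent gamma variables are self-decomposable, and self-decomposable laws are unimodal [25]. Hence $f(N)\ge c'/\sigma$.

### B.3 Proof of Lemma 1

**Part (a).** Put $E(w)=\ln|\det(w-W)|-NV(w)$. At a fixed distant nonreal point, Cauchy's formula on a circle enclosing the spectrum and (B2) give $E\prec1$. Since $|\nabla E|\prec1/\operatorname{Im}w$, this extends to $w=z+i\eta$ with $\eta=N^{-2/3}$ and $\lambda_1+1/(2N)\le z\le C$.

Moving from $z+i\eta$ to $z$ changes the log determinant by at most $C(\ln N)N\eta|\operatorname{Im}g(z+i\eta)|\prec1$. It changes $NV$ by $\prec1$, by (B1). Thus (B7) and (B8) give
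$$\varphi(s)-\frac N2\min_{z\ge\lambda_1+1/(2N)}[sz-V(z)-1-\ln s]\prec1.$$
With left endpoint $\lambda_+$, the minimum is $2\psi(s)$, as one checks by differentiating in $s$ and letting $s\downarrow0$. Near the edge,
$$sz-V(z)=s\lambda_+-V(\lambda_+)+(s-\beta_c)(z-\lambda_+)+O(|z-\lambda_+|^{3/2}).$$
Moving the endpoint by $\prec N^{-2/3}$ therefore changes the minimum by $\prec N^{-1}+(s-\beta_c)_+N^{-2/3}$. This proves the first assertion. The second follows because $\varphi/N$ and $\psi$ vanish at zero and typically have bounded Lipschitz constants.

From now on $s=\beta$. Sign symmetry shows that $M_S$ is diagonal in the eigenbasis. Together with Cauchy–Schwarz it gives
$$\|M_S\|^2=\sum_k\langle y_k^2\rangle^2,\qquad N^4\langle R^4\rangle_{SS}\le3\sum_{k,l}\langle y_k^2y_l^2\rangle^2\le3\Big(\sum_k\langle y_k^4\rangle\Big)^2.\tag{B9}$$

**The PM regime.** Take $z=z_0$, so that $g_0(z)=\beta$ and $\kappa\asymp\tau^2$. Equation (B1) gives $-g_0'(z)=\beta^2/(1-\gamma)$. By (B3) and (B5),
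$$\sigma^2=(1+o_P(1))\frac{2N}{1-\gamma}\asymp_PN^2r^2,\qquad a_1=o_P(\sigma),\qquad\sum_ka_k-N=o_P(\sigma).$$

The normalized sum $(|y|^2-\sum a_k)/\sigma$ is thus asymptotically standard normal. Its characteristic function at $t$ has modulus
$$\prod_k(1+4a_k^2t^2/\sigma^2)^{-1/4}\le(1+t^2/2)^{-1}$$
once $a_1/\sigma$ is small. Fourier inversion gives $f(N)=(1+o_P(1))/(\sqrt{2\pi}\sigma)$.

The same holds, uniformly in $k$, after adding two or four independent copies of $y_k^2$ to the sum. These additions correspond to weighting the Gaussian law by $y_k^2/a_k$ and $y_k^4/(3a_k^2)$. Hence, uniformly in $k$,
$$\langle y_k^2\rangle=(1+o_P(1))a_k,\qquad\langle y_k^4\rangle=(3+o_P(1))a_k^2.$$
Equations (B7) and (B9) now prove (b) and (c).

**The critical and SG regimes.** Take $z=z_*$. For any slowly diverging $n$, (B1) and (B5) typically give $g(\lambda_++nN^{-2/3})<\beta$. Hence $z_*-\lambda_+=O_P(N^{-2/3})$. Put $d=N^{2/3}$. By (B3) and (B6),
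$$a_2,a_3\asymp_Pd,\qquad\sum_{k\ge2}a_k^2=O_P(d^2),\qquad a_1=N\tau+O_P(d).$$
Since $a_1\ge a_2$, we have $a_1\asymp_P\sigma\asymp_PNr$.

Condition on $W$ and put $Y=N-\sum_{k\ge2}y_k^2$. Under the Gaussian law, $Y$ has mean $a_1$, central moments $O_P(d^j)$ of each fixed order $j$, and density $O_P(1/d)$. The Gibbs law of $(y_k)_{k\ge2}$ has relative density
$$\omega=\frac{(a_1/Y)^{1/2}e^{-Y/(2a_1)}1_{Y>0}}{\sqrt{2\pi}\,a_1f(N)}.$$

We claim that $\mathbb E_y[(a_1/Y)^{3/4};Y>0]=O_P(1)$. The region $Y\ge a_1/2$ contributes at most $2$. The region $Y\le d^4/a_1^3$ contributes $O_P(1)$ by the density bound. On the rest, the integrand is at most $(a_1/d)^3$ and the probability is $O_P((d/a_1)^4)$. This proves the claim.

Together with $\mathbb E_y\omega=1$ and (B8), the claim gives $f(N)\asymp_P1/a_1$ and $\|\omega\|_{L^{3/2}}=O_P(1)$. Hölder's inequality now yields
$$\sum_{k\ge2}\langle y_k^4\rangle=O_P(d^2),\qquad\langle(y_1^2-a_1)^2\rangle=O_P(d^2),\qquad\langle1_{y_2^2\le\delta a_2}\rangle\le O_P(1)\delta^{1/6}.$$
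The last bound is uniform in $\delta$ and implies $\langle y_2^2\rangle\asymp_Pd$. Also $\langle(R-y_1y_1'/N)^2\rangle_{SS}=O_P(d^2/N^2)$. With (B9), these bounds prove (b) and (d).

Since $|\lambda_+-\lambda_1|\asymp_P1/d$, equation (B6) gives
$$\ln\det(z_*-W)=\ln|\det(\lambda_+-W)|+N\beta_c(z_*-\lambda_+)+\ln(d/a_1)+O_P(1).$$
Insert this and $f(N)\asymp_P1/a_1$ into (B7). Part (e) follows from $a_1\asymp_Pd(1+N^{1/3}\tau_+)$ and
$$N(\beta-\beta_c)(z_*-\lambda_1)=N\tau/a_1=O_P(1).$$

**Part (f).** Keep the above choice of $z$ in each regime, and return to the original coordinates. We have $\operatorname{Tr}\Sigma=N+O_P(N^{2/3})$, $a_1=O_P(N^{3/4})$, and typically $f(N)\ge c/N$.

Let $\eta=N^{-1/10}$ and $\Sigma'=\beta^{-1}\operatorname{Re}G(z+i\eta)$. By (B1) and (B2), typically $\Sigma'_{ii}=1+O(N^{-1/20})$ for all $i$. The positive semidefinite matrix $\Sigma-\Sigma'$ therefore has trace $O(N^{19/20})$. Its eigenvalues for $\lambda_k<\lambda_+/2$ are $O(\eta^2)$. The remaining eigenvectors have squared coordinates $\prec1/N$, by (B2) at $\lambda_k+iN^{-1+\delta}$. Consequently, typically $\max_i\Sigma_{ii}\le2$.

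It follows that $\mathbb E_y\sum_iy_i^4\le12N$. Moreover, $(\sum_iy_i^4)^{1/4}$ is a $(2a_1)^{1/4}$-Lipschitz function of a standard Gaussian vector. Gaussian concentration gives
$$\mathbb P_y\Big(\max_i|y_i|>\ln N\ \text{ or }\ \sum_iy_i^4>16N\Big)\le e^{-c\ln^2N}.$$
This event contains the event $\{N\le|y|^2\le N+1,\ \sqrt Ny/|y|\notin\mathcal G\}$. In polar coordinates, the latter has probability at least $e^{-\beta z/2}f(N)\langle1_{\mathcal G^c}\rangle_S$. Since $z$ is typically bounded, (f) follows. ∎
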